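# Fixed-Domain Information and Sieve Estimation for Isotropic Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein sieve of Wang and Ghosh for isotropic covariance functions is studied when all $n$ sites lie in one bounded region of $\mathbb R^d$. The Fisher information about all weights but the first is shown to be asymptotically at most Whittle's information for a ball of radius $\pi^{-1}\log n$, whatever the design. Sites placed along a few lines attain this bound. Grids and other quasi-uniform designs attain exactly the fraction $d^{-d}$ of it. The corresponding radii are also sharp thresholds for extrapolation by kriging. For a sieve of fixed order, the maximum likelihood estimator is proved to be asymptotically normal and efficient. For a growing sieve with bounded weights, a positive Hölder mixing density and $d\le3$, it is consistent in the $L_\infty$ norm from a single realization. With a suitable order its rate is $(\log n)^{-d/2}(\log\log n)^{3/2}$, and no estimator or design improves on $(\log n)^{-d/2}$.

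## 1 Introduction

A spatial survey can often be made denser when it cannot be made larger. Let $Y$ be a zero-mean Gaussian field on $\mathbb R^d$ with $\mathrm{Cov}(Y(x),Y(x'))=C_0(|x-x'|)$. Suppose that one realization is observed without error at $n$ distinct sites $S_n=\{x_1,\dots,x_n\}$ in a fixed cube $\mathcal S=[-D,D]^d$. The aim is to learn $C_0$ as $n\to\infty$.

By Schoenberg (1938), continuous isotropic covariance functions valid in every dimension are scale mixtures of Gaussian kernels. Wang and Ghosh (2023) write mixtures with a density as
$$C_g(h)=\int_0^1s^{h^2}g(s)\,ds$$
and take $g=\sum_{k=1}^mw_kB_{k,m}$, where $w_k\ge0$ and $B_{k,m}(s)=\binom{m-1}{k-1}s^{k-1}(1-s)^{m-k}$. This gives the sieve
$$C_g(h)=\frac1m\sum_{k=1}^mw_kA_{k,m}(h),\qquad A_{k,m}(h)=\prod_{j=k}^m\Big(1+\frac{h^2}j\Big)^{-1}.\tag{1}$$
They study its maximum likelihood estimator on increasing domains. They set fixed domains aside because only microergodic parameters can be estimated there (Zhang, 2004).

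The functions in (1) are rational, however, so the fields they describe are analytic. A complete record of such a field on $\mathcal S$ determines it everywhere, and microergodicity is no obstacle. We therefore ask: *how much do $n$ observations in a fixed region reveal about the weights, where should they be taken, and does the sieve estimator recover what they reveal?*

Most fixed-domain theory concerns spectral densities with algebraic tails; see Stein (1999) and Zhang (2004). Castruccio (2026) recently gave a general efficiency theory for such models, which excludes spectral densities decaying faster than every power. Among analytic models, Loh and Lam (2000) treated the Gaussian covariance on a lattice, and Qaqish and Li (2025) studied identifiability for holomorphic kernels. The closest statistical result is that of Qaqish, Banerjee and Li (2026), for the Gaussian covariance with a nugget. They prove asymptotic normality, obtain the rate $(\log n/\log\log n)^{-d/2}$ for the variance, and determine the information about the variance and range up to constant factors. On the nonparametric side, Siriwardana et al. (2026) prove existence and finite support of a maximum likelihood mixing measure.

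In approximation theory, Nevai and Totik (1986) found that Markov's inequality for polynomials of degree $n$ with weight $e^{-|\xi|}$ has a constant of order $\log n$. Trefethen (2020) quantified the loss of accuracy in analytic continuation along a strip. These two phenomena underlie our upper and lower bounds, respectively.

We know of no limit for the fixed-domain information when the covariance is analytic without being entire, and of no fixed-domain theory for the likelihood estimator based on (1). We find that limit, identify asymptotically optimal designs, and develop the corresponding likelihood theory. The main tool is a Markov inequality for exponential sums whose leading constant does not depend on the sites.

Section 2 gives the results on prediction and information, and Section 3 treats estimation. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Models and Designs on a Fixed Domain

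With the convention $C(|x|)=\int e^{ix\cdot\xi}f(\xi)\,d\xi$, the spectral density of $C_g$ on $\mathbb R^d$ is
$$f_g(\xi)=\int_0^\infty(4\pi t)^{-d/2}e^{-|\xi|^2/(4t)-t}g(e^{-t})\,dt.\tag{2}$$
We also write radial functions as functions of $r=|\xi|$. For $g\equiv1$ the covariance is $(1+h^2)^{-1}$, and (2) equals
$$f_*(r)=(2\pi)^{-d/2}r^{1-d/2}\mathsf K_{d/2-1}(r),$$
where $\mathsf K$ is the modified Bessel function. Thus $f_*(r)\asymp r^{(1-d)/2}e^{-r}$ for $r\ge1$. As $r\to0$, it is of order $1$, $\log(1/r)$ or $r^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$.

For $g(s)=s^\alpha$ with $\alpha>0$, formula (2) gives $(1+\alpha)^{d/2-1}f_*(\sqrt{1+\alpha}\,r)$. Hence there are $K,c>0$, depending on $\alpha$ and $d$, such that
$$|g(s)|\le s^\alpha\ \text{ on }[0,1]\quad\Longrightarrow\quad|f_g(\xi)|\le Ke^{-c|\xi|}f_*(\xi).\tag{3}$$

This section needs only the following assumption.

**F1.** $C_0(h)=\int e^{-th^2}d\mu(t)$ for a finite measure $\mu$ on $(0,\infty)$. For some real $p$, its spectral density satisfies $f_0(\xi)\asymp|\xi|^pe^{-|\xi|}$ on $|\xi|\ge1$.

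It holds for $C_g$ whenever $g$ lies between two positive constants. It also holds for every Cauchy covariance $(1+h^2)^{-\nu}$ with $\nu>0$.

Two kinds of design sequence will be compared.

- A *quasi-uniform design* has separation $q_n=\min_{j\ne k}|x_j-x_k|$ and fill distance $h_n=\sup_{x\in\mathcal S}\min_j|x-x_j|$ both equal to $n^{-1/d+o(1)}$. Regular grids are examples.
- A *transect design* has at least $n^{1-o(1)}$ sites on each member of a family of lines through the origin. Every unit vector is required to lie within $(\log n)^{-d-1}$ of a unit vector on one of these lines.

A transect design needs only $O((\log n)^{d^2-1})$ lines, and the positions of the sites along them are arbitrary. When $d=1$, every design is a transect design.

Put $\gamma=1/d$ for quasi-uniform designs and $\gamma=1$ for all other designs, and define
$$R_n=\frac\gamma\pi\log n,\qquad V_n=\text{volume of a ball of radius }R_n\text{ in }\mathbb R^d.$$

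### 2.1 Prediction and Information Theory

Let $\sigma_n^2(x)=\mathrm{Var}\{Y(x)\mid Y(x_1),\dots,Y(x_n)\}$ be the kriging variance.

**Theorem 2.1 (Prediction Horizon).** *Assume F1 and let $0<\epsilon<1$.*

1. *For every sequence of designs, $\displaystyle\inf_{|x|\ge(1+\epsilon)R_n}\sigma_n^2(x)\to C_0(0)$.*
2. *For quasi-uniform and transect designs, $\displaystyle\sup_{|x|\le(1-\epsilon)R_n}\sigma_n(x)=O((\log n)^{-d})$.*

The data therefore predict the field almost perfectly inside a growing ball and are asymptotically useless outside it. To first order, the radius does not depend on the size of $\mathcal S$.

The same ball governs estimation. Let $\phi$ be real, even, bounded and square integrable. Denote by $I_n(\phi)$ the Fisher information at $\vartheta=0$ in the model with spectral density $(1+\vartheta\phi)f_0$. Whittle's information per unit volume is
$$J(\phi)=\frac1{2(2\pi)^d}\int\phi(\xi)^2\,d\xi .$$

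**Theorem 2.2 (Information).** *Assume F1.*

1. *For every sequence of designs, $\limsup I_n(\phi)/V_n\le J(\phi)$.*
2. *For quasi-uniform and transect designs, $I_n(\phi)/V_n\to J(\phi)$.*

Since $V_n$ is proportional to $\gamma^d$, the following is immediate.

**Corollary 2.3 (Optimal Design).** *Transect designs maximize $I_n(\phi)$ to first order, simultaneously for all $C_0$ satisfying F1 and all $\phi$ with $J(\phi)>0$. The asymptotic relative efficiency of a quasi-uniform design is $d^{-d}$.*

A grid thus collects one quarter of the attainable information in the plane, and $1/27$ of it in space. Equivalently, $n$ sites on transects are worth $n^d$ sites on a grid, to first order. Coverage of $\mathcal S$ need not be sacrificed, because half the sites of a transect design may form a grid.

**Remark 1.** By rescaling, replacing $C_0(h)$ with $C_0(h/\rho)$ multiplies $R_n$ by $\rho$. This covers every nonzero member of (1). If $w_k$ is its first positive weight, its spectral density is of order $|\xi|^{(1-d)/2}e^{-\sqrt k|\xi|}$ at infinity, so $\rho=\sqrt k$.

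### 2.2 Illustrations

Take $m=2$ and $w_1=w_2=1$, so that $C_0(h)=(1+h^2)^{-1}$. The direction associated with $w_2$ is
$$\phi(\xi)=2^{-1/2}e^{-(\sqrt2-1)|\xi|}\quad(d=1),\qquad\phi(\xi)=e^{-(\sqrt2-1)|\xi|}\quad(d=3).$$
For any $n$ distinct sites in a fixed interval, Theorem 2.2 gives
$$I_n(\phi)\sim\frac{1+\sqrt2}{4\pi^2}\log n .$$
In three dimensions it gives $I_n(\phi)\sim(1+\sqrt2)^3(\gamma\log n)^3/(12\pi^4)$, with $\gamma=1$ on transects and $\gamma=1/3$ on a grid.

## 3 Sieve Maximum Likelihood Estimation

Fix $0<L_C<U_C$ and $0\le\underline w<\overline w<\infty$. For $m\ge2$ let
$$\mathcal G_m=\Big\{g=\sum_{k=1}^mw_kB_{k,m}:\ \underline w\le w_k\le\overline w,\ \ L_C\le C_g(0)\le U_C\Big\}.$$
Let $\hat g$, with weights $\hat w$, be any maximizer of the exact Gaussian likelihood over this compact set, and put $\hat C=C_{\hat g}$. For fixed $m$, the choice $\underline w=0$, $\overline w\ge mU_C$ gives exactly the parameter set of Wang and Ghosh. For growing $m$, the fixed bound $\overline w$ is an additional constraint.

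### 3.1 Asymptotic Theory

We use the following assumptions.

**F2.** $C_0=C_{g_0}$, where $g_0$ is strictly positive and Hölder continuous of order $\alpha\in(0,1]$ on $[0,1]$. Moreover $\underline w\le g_0\le\overline w$ and $L_C<C_0(0)<U_C$.

**F3.** The designs are quasi-uniform or transect designs.

**F4.** Either $m\le(\log n)^\beta$ for some fixed $\beta$ and all large $n$, or $\underline w>0$ and $m\le n$.

**Theorem 3.1 (Consistency and Rate).** *Let $d\le3$ and assume F2.*

1. *If F3 and F4 hold and $m\to\infty$, then*
$$\|\hat C-C_0\|_\infty=O_P\left(m^{-\alpha/2}+\frac{\{(\log m)^{1/4}+(\log\log n)^{1/2}\}\log\log n}{(\log n)^{d/2}}\right).$$
2. *There is $c>0$ with the following property. Put $\varepsilon_n=c(\log n)^{-d/2}$ and $C_1(h)=C_0(h)+4\varepsilon_n/(2+h^2)$. For all large $n$, every design in $\mathcal S$ and every estimator $\tilde C$,*
$$\max_{i=0,1}P_{C_i}\big(\|\tilde C-C_i\|_\infty\ge\varepsilon_n\big)\ge\tfrac14 .$$

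The bound in part 1 tends to zero throughout the range F4. The norm is taken over all $h\ge0$, including lags larger than the diameter of $\mathcal S$. With $m\asymp(\log n)^\beta$ and $\beta\ge d/\alpha$, the rate is $(\log n)^{-d/2}(\log\log n)^{3/2}$. By part 2 this is optimal apart from the last factor.

For fixed $m$ the limit law can be identified. Write $\phi_k=f_{B_{k,m}}/f_0$ and
$$\mathbf J=\Big(\frac1{2(2\pi)^d}\int\phi_k\phi_l\,d\xi\Big)_{2\le k,l\le m}.$$
The entries are finite by (3). The matrix is nonsingular because the $A_{k,m}$ are linearly independent.

**Theorem 3.2 (Asymptotic Normality).** *Let $d\ge1$, fix $m\ge2$ and assume F3. Suppose that the weight vector $w^0$ of $g_0$ is interior to the set defining $\mathcal G_m$. Then*
$$\Big(\sqrt n\,(\hat w_1-w_1^0),\ \sqrt{V_n}\,(\hat w_k-w_k^0)_{k=2}^m\Big)\ \xrightarrow{\ d\ }\ N\big(0,\ \mathrm{diag}\{2(w_1^0)^2,\ \mathbf J^{-1}\}\big).$$
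*The model is locally asymptotically normal under this scaling, and the limiting covariance is the inverse of the limiting information.*

The first weight is special because $w_1=g(0)$ sets the level of the spectral density at high frequencies. The others are learned at the rate given by the volume of the ball in Theorem 2.1.

Assumption F2 implies F1. It excludes Matérn covariances, whose $g$ is unbounded at zero, so there is no conflict with Zhang (2004). No condition is placed on the eigenvalues of the covariance matrix. Theorem 3.1 does not use the separation $q_n$, so it also applies to almost every sequence of independent uniform sites.

## 4 Conclusion

For the covariance functions considered here, dense sampling of a fixed region behaves like sampling an increasing domain of logarithmic radius. That radius determines the reach of kriging, the Fisher information and the limit law of the sieve estimator. It is largest when the sites lie on lines.

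The results assume exact observations, a known mean and a known range parameter. They are first order in $\log n$, so the constants may be rough guides at practical sample sizes. We have not determined whether the iterated logarithm in Theorem 3.1 or the bound $\overline w$ for growing $m$ can be removed. The exact constant for independent uniform sites and the effect of a nugget also remain to be found.

## Appendix A. Proof of Main Results

### A.1 Notation and Cited Results

The letters $K,c$ denote positive constants that do not depend on $n$ and may change between lines. Throughout, $n$ is large and $N_n=(\log n)^d$. Two published results are used.

**Kriging bound** (Wendland, 2005, Theorem 11.22). Let $C$ be a strictly positive definite isotropic covariance with $|(d/dr)^lC(\sqrt r)|\le l!K^l$ for all $r\ge0$ and all large $l$. Then the kriging standard error, also called the power function, is at most $e^{-c/h_n}$ on the cube $\mathcal S$ once $h_n$ is small enough.

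**Turán–Nazarov inequality** (Nazarov, 1994). Let $u(\tau)=\sum_{j=1}^na_je^{iy_j\tau}$ with real $y_j$, and let $E$ be a subset of positive measure of an interval $I$. Then $\sup_I|u|\le(K|I|/|E|)^{n-1}\sup_E|u|$, where $K$ is absolute.

Put $e_x(\xi)=e^{ix\cdot\xi}$ and $k_x=e_x\sqrt{f_0}$. Let $E_n$ be the span of $e_{x_1},\dots,e_{x_n}$, and write $\|u\|_f^2=\int|u|^2f$ for a weight $f$. Let $P_n$ be the orthogonal projection of $L_2(\mathbb R^d)$ onto $\sqrt{f_0}\,E_n$. Then $\sigma_n(x)=\|k_x-P_nk_x\|_2$, and the diagonal of the kernel of $P_n$ is
$$\kappa_n(\xi)=\sup\{|u(\xi)|^2f_0(\xi):u\in E_n,\ \|u\|_{f_0}=1\}.$$

Let $\Sigma_0$ be the true covariance matrix. For bounded, real, even $\phi$ define
$$T(\phi)=\Sigma_0^{-1/2}\Big(\int e_{x_j-x_k}\,\phi f_0\Big)_{j,k}\Sigma_0^{-1/2}.$$
This real symmetric matrix represents $P_n\phi P_n$ in an orthonormal basis, where $\phi$ acts by multiplication. Hence $T$ is linear and order preserving, $T(1)=I$, and
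$$T(\phi)^2\preceq T(\phi^2),\qquad\mathrm{tr}\,T(\phi)=\int\phi\kappa_n,\qquad I_n(\phi)=\tfrac12\|T(\phi)\|_F^2.\tag{4}$$

Finally, let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $W(\xi)=\langle\xi\rangle^pe^{-\langle\xi\rangle}$. Under F1, $f_0$ is radially decreasing, and smooth away from the origin. Thus $W\le Kf_0$ everywhere, and $f_0\le KW$ on $|\xi|\ge1$.

### A.2 Inequalities for Exponential Sums

**Lemma A.1.** *Fix $\theta>0$ and let $\|u\|^2=\int_{\mathbb R}|u(\tau)|^2\operatorname{sech}(\theta\tau)\,d\tau$. Suppose that $u(\tau)=\sum_ja_je^{iy_j\tau}$ has at most $n$ terms, with real $|y_j|\le D\sqrt d$. Then, with constants depending only on $\theta,D,d$,*

*(a) $\|u'\|\le(\theta\pi^{-1}\log n+K)\|u\|$;*

*(b) $\|u'\|\le(\theta\pi^{-1}\log L+K)\|u\|+Ke^{-cL}\sum_j|a_j|$ for every $L\ge1$.*

*Proof.* Merging terms does not increase $\sum|a_j|$, so assume the $y_j$ distinct. Put $z_j=\tanh(\pi y_j/(2\theta))$, so that $|z_j|\le z_*$ for a constant $z_*<1$. We have $\int e^{iy\tau}\operatorname{sech}(\theta\tau)\,d\tau=(\pi/\theta)\operatorname{sech}(\pi y/(2\theta))$ and
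$$\operatorname{sech}\frac{\pi(y_j-y_k)}{2\theta}=\frac{(1-z_j^2)^{1/2}(1-z_k^2)^{1/2}}{1-z_jz_k}.$$
Therefore
$$\|u\|^2=\frac\pi\theta\sum_{l\ge0}\Big|\sum_ja_j(1-z_j^2)^{1/2}z_j^l\Big|^2 .$$

Let $X$ be the operator on the span of the $e^{iy_j\tau}$ that replaces $a_j$ by $z_ja_j$. It removes the term $l=0$ from this series, so $\|X\|\le1$. Since $y_j=(2\theta/\pi)\operatorname{artanh}z_j$,
$$u'=\frac{2i\theta}\pi\sum_{l\text{ odd}}\frac{X^lu}l .$$
The terms with $l\le L$ contribute at most $(\theta/\pi)(\log L+2)\|u\|$. Bounding the others by $\|X^lu\|\le Kz_*^l\sum|a_j|$ proves (b).

For (a), let $n'\le n$ be the number of terms and put $r=(1+z_*)/2$. On the circle $|\zeta|=r$,
$$\|(\zeta-X)^{-1}\|\le\frac{\|\zeta-X\|^{n'-1}}{|\det(\zeta-X)|}\le\Big(\frac2{r-z_*}\Big)^n .$$
Cauchy's formula gives $\|X^l\|\le r^le^{Kn}$. If $L$ is a large enough multiple of $n$, the terms with $l>L$ therefore contribute at most $K\|u\|$. ∎

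**Lemma A.2.** *Let $\epsilon>0$. Let $\chi$ be smooth, with $\chi$ and each of its derivatives bounded by a multiple of $\sqrt W$. There is a constant $K_{\epsilon,\chi}$ such that, for each $k\ge0$ and all sufficiently large $n$ (depending on $k$),*
$$\|\partial_v^k(u\chi)\|_2\le K_{\epsilon,\chi}\{(1+\epsilon)R_n\}^k\|u\|_W$$
*for all $u\in E_n$ and all unit vectors $v$. With $\gamma=1$ this holds uniformly over all designs.*

*Proof.* Take $\theta=1+\epsilon/2$ and set $W_v(\xi)=\int W(\xi-\tau v)\operatorname{sech}(\theta\tau)\,d\tau$. Since $W(\xi+\eta)\le K\langle\eta\rangle^{|p|}e^{|\eta|}W(\xi)$ and $\theta>1$, we have $W_v\asymp W$ uniformly in $v$. Also
$$\|u\|_{W_v}^2=\int W(\xi)\int|u(\xi+\tau v)|^2\operatorname{sech}(\theta\tau)\,d\tau\,d\xi .$$
Applying Lemma A.1(a) to the inner integral gives, for large $n$,
$$\|\partial_vu\|_{W_v}\le(1+\epsilon)R_n\|u\|_{W_v}\tag{5}$$
with $\gamma=1$.

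For a quasi-uniform design we bound the coefficients of $u=\sum a_je_{x_j}$ by the method of Ingham (1936). Let $\psi\ge0$ be smooth, supported in the unit ball and of integral one. Its Fourier transform is $O(|x|^{-d-1})$, and $\sum_{k\ne j}|x_j-x_k|^{-d-1}\le Kq_n^{-d-1}$. If $t$ is a large enough multiple of $1/q_n$, diagonal dominance gives
$$\tfrac12\sum_j|a_j|^2\le\int|u(\xi)|^2t^{-d}\psi(\xi/t)\,d\xi\le Ke^{2t}\|u\|_W^2 .$$
As $n\le Kq_n^{-d}$, it follows that $\sum|a_j|\le e^{K/q_n}\|u\|_W$. Now use Lemma A.1(b), with $L$ a large multiple of $1/q_n$, and Minkowski's inequality in $\xi$. Since $\log L\sim d^{-1}\log n$, this gives (5) with $\gamma=1/d$.

The space $E_n$ is closed under $\partial_v$, so (5) can be iterated. Hence $\|\partial_v^ku\|_W\le K_\epsilon\{(1+\epsilon)R_n\}^k\|u\|_W$ for all $k$. In Leibniz's formula for $\partial_v^k(u\chi)$, the terms that differentiate $\chi$ total $O(R_n^{k-1})\|u\|_W$ for fixed $k$, and are absorbed for large $n$. ∎

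**Lemma A.3.** *Uniformly over designs,*
$$\kappa_n\le KN_nf_0/W,\qquad\|u\|_{f_0}^2\le KN_n\|u\|_W^2\quad(u\in E_n).\tag{6}$$
*Moreover, $\limsup\kappa_n(\xi)/V_n\le(2\pi)^{-d}$ for every $\xi\ne0$.*

*Proof.* Let $\hat U$ be the unitary Fourier transform of $U=u\chi$, with $\chi$ as in Lemma A.2. The average of $|x\cdot v|^{2k}$ over unit vectors $v$ is at least $c_\epsilon(1+\epsilon)^{-2k}|x|^{2k}$. Lemma A.2 therefore gives
$$\big\||x|^k\hat U\big\|_2\le K_{\epsilon,\chi}\{(1+\epsilon)^2R_n\}^k\|u\|_W .$$
Split $\int|\hat U|$ at radius $(1+\epsilon)^3R_n$ and apply Cauchy–Schwarz to each part. For fixed $k\ge d$ and large $n$,
$$(2\pi)^{d/2}\|u\chi\|_\infty\le\{(1+\epsilon)^{3d}V_n\}^{1/2}\big\{\|u\chi\|_2+K_{\epsilon,\chi}(1+\epsilon)^{-k}\|u\|_W\big\}.\tag{7}$$

The choice $\chi=\sqrt W$, $\epsilon=\gamma=1$, $k=d$ yields $|u|^2W\le KN_n\|u\|_W^2$ pointwise. The first bound in (6) follows from $W\le Kf_0$. For the second, use the pointwise bound on $|\xi|\le1$ and $f_0\le KW$ elsewhere.

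Given $\xi\ne0$, choose $\chi\in C_c^\infty$ with $0\le\chi\le\sqrt{f_0}$ and $\chi(\xi)^2\ge(1-\epsilon)f_0(\xi)$. Then $\|u\chi\|_2\le\|u\|_{f_0}$. In (7), let $n\to\infty$, then $k\to\infty$, then $\epsilon\to0$. ∎

### A.3 Proof of Theorem 2.1

*Part 1.* We have $C_0(0)-\sigma_n^2(x)=\|P_nk_x\|_2^2$. Given $\delta>0$, choose $\chi\in C_c^\infty$ with $\int|f_0-\chi|^2/f_0\le\delta^2$. Let $u\in E_n$ with $\|u\|_{f_0}=1$, let $|x|\ge(1+\epsilon)R_n$, and put $v=x/|x|$. Integration by parts and Lemma A.2, applied with $\epsilon/2$, give
$$|\langle u\sqrt{f_0},k_x\rangle|\le\delta+|x|^{-k}\|\partial_v^k(u\chi)\|_1\le\delta+K_{\epsilon,\chi}\Big(\frac{1+\epsilon/2}{1+\epsilon}\Big)^k .$$
Take the supremum over $u$ and $x$. Then let $n\to\infty$, $k\to\infty$ and $\delta\to0$, in that order.

*Part 2.* For $\psi\in L_2$ with $\|\psi\|_2=1$ and $P_n\psi=0$, put $F(x)=\langle k_x,\psi\rangle$. Then $F$ vanishes on $S_n$, and $\sigma_n(x)$ is the supremum of $|F(x)|$ over such $\psi$. The bounds below are uniform in $\psi$.

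Fix $\theta\in(1-\epsilon,1)$. For a unit vector $v$, the function $\zeta\mapsto F(\zeta v)$ is holomorphic on $|\mathrm{Im}\,\zeta|<1/2$. On the strip $|\mathrm{Im}\,\zeta|\le\theta/2$ it is bounded by $F_0=(\int e^{\theta|\xi|}f_0)^{1/2}$. The Green function of this strip with real pole $y$ is
$$\Gamma(\zeta,y)=-\log\Big|\tanh\frac{\pi(\zeta-y)}{2\theta}\Big| .$$
For $t\ge0$ we have $\tanh t\le1-e^{-2t}$. Hence, for real $|\tau|\le(1-\epsilon)R_n$ and $|y|\le D\sqrt d$,
$$\Gamma(\tau,y)\ge e^{-\pi|\tau-y|/\theta}\ge c\,n^{-\gamma(1-\epsilon)/\theta}.\tag{8}$$

*Case 1: transect designs.* Let $y_jv$ be the sites on one of the lines. Dividing out the Blaschke factors at these zeros and using (8) gives
$$\log|F(\tau v)/F_0|\le-\sum_j\Gamma(\tau,y_j)\le-n^c .$$
The function $F$ is Lipschitz with constant $(\int|\xi|^2f_0)^{1/2}$. Every $x$ with $|x|\le(1-\epsilon)R_n$ lies within $1/N_n$ of a point of the same norm on one of the lines. Thus $|F(x)|\le K/N_n$.

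*Case 2: quasi-uniform designs.* Since $\int e^{t/4}d\mu(t)=\int e^{\xi_1/2}f_0(\xi)\,d\xi<\infty$, we have $\int t^ld\mu\le l!K^l$ for $l\ge1$. The kriging bound therefore applies, and $|F|\le F_0e^{-c/h_n}$ on $\mathcal S$.

The potential $H(\zeta)=\int_{-D}^D\Gamma(\zeta,y)\,dy$ is bounded by a constant $H_0$ and is harmonic off $[-D,D]$. It vanishes on the edges of the strip and at infinity. The maximum principle on the strip with $[-D,D]$ removed gives
$$\log|F(\zeta v)/F_0|\le-\frac{cH(\zeta)}{h_nH_0}.$$
By (8) and $h_n=n^{-1/d+o(1)}$, the right side is at most $-n^c$ for real $|\zeta|\le(1-\epsilon)R_n$. This holds for every $v$. ∎

### A.4 Proof of Theorem 2.2

By (4), $2I_n(\phi)\le\int\phi^2\kappa_n$. The function $\phi^2f_0/W$ is integrable, so Lemma A.3 and the reverse Fatou lemma prove part 1.

For part 2, we first note that for every $\psi\in L_2$,
$$\sup_{|x|\le(1-\epsilon)R_n}\|(I-P_n)(e_x\psi)\|_2\to0.\tag{9}$$
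For $\psi=k_y$ this follows from Theorem 2.1, because $e_xk_y=k_{x+y}$. The $k_y$ span a dense subspace since $f_0>0$, and the operators involved are contractions. This proves (9).

Let $A=P_n\phi P_n$, and let $\psi$ be the indicator of a fixed ball. Plancherel's theorem, applied to the kernel of $A$, gives
$$2I_n(\phi)=\|A\|_{HS}^2\ge(2\pi)^{-d}\int\|A(e_x\psi)\|_2^2\,dx .$$
By (9), applied to $\psi$ and to $\phi\psi$, the integrand tends to $\|\phi\psi\|_2^2$ uniformly on $|x|\le(1-\epsilon)R_n$. Hence
$$\liminf\frac{I_n(\phi)}{V_n}\ge\frac{(1-\epsilon)^d}{2(2\pi)^d}\|\phi\psi\|_2^2 .$$
Let $\epsilon\to0$ and let the ball increase to $\mathbb R^d$. ∎

### A.5 Proof of Theorem 3.1

The argument follows the bracketing method for likelihood ratios (Wong and Shen, 1995), with Lemma A.3 controlling the size of a bracket. The overall scale is handled separately. Claims 1–4 assume only F2 and F4. They hold for every $d$, for every design, and also for fixed $m$.

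Under F2 we have $f_0\asymp f_*$. Put
$$\phi_g=f_g/f_0,\qquad M_g=T(\phi_g),\qquad\Delta(g)=\|M_g-I\|_F .$$
Let $Z=\Sigma_0^{-1/2}(Y(x_j))_{j\le n}$, a standard normal vector. The log-likelihood ratio of $g$ to $g_0$ is $\Lambda(M_g)$, where
$$\Lambda(M)=-\tfrac12\log\det M-\tfrac12Z^T(M^{-1}-I)Z .$$
If $M\succ0$ has eigenvalues $\lambda_i$, then
$$E\,e^{\Lambda(M)/2}=\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}.\tag{10}$$
This is at most $(4\,\mathrm{tr}M/n)^{n/4}$. When $M\preceq KI$, it is also at most $\exp(-c\|M-I\|_F^2)$. Further,
$$M\preceq M^+\quad\Longrightarrow\quad\Lambda(M)\le\Lambda(M^+)+\tfrac12\log\frac{\det M^+}{\det M}.\tag{11}$$

**Claim 1.** *There is $a>0$ such that, with probability tending to one, $\Lambda(M_g)\le-n$ for all $g\in\mathcal G_m$ with $g(0)<a$.*

*Proof.* If $\underline w>0$, take $a=\underline w$. Otherwise $m\le(\log n)^\beta$.

Let $u\in E_n$ and let $v$ be a unit vector. On at least half of $[1,2]$, the function $|u(\tau v)|^2$ is at most twice its mean over $[1,2]$. The Turán–Nazarov inequality gives
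$$|u(rv)|^2\le\{K(r+2)\}^{2n}\int_1^2|u(\tau v)|^2d\tau\qquad(r\ge0).$$
Integrating in polar coordinates yields $\|u\|_{f_0}^2\le n^{Kn}\int_{|\xi|\le2}|u|^2$.

Every $g\in\mathcal G_m$ satisfies $g\le\overline w$ and $\int g\ge L_C$, so it has mass at least $L_C/2$ on a fixed compact subinterval of $(0,1)$. Hence $f_g\ge c$ on $|\xi|\le2$, and $M_g\succeq n^{-Kn}I$.

Let $\eta=n^{-K'n}$ with $K'$ large. Round each weight of $g$ up to the nearest number $2^j\eta$ with $j\ge0$, and call the result $g^+$. Then $g\le g^+\le2g+\eta$, so $M_g\preceq M_{g^+}\preceq3M_g$. By (11), $\Lambda(M_g)\le\Lambda(M_{g^+})+n$. There are at most $(Kn\log n)^m=e^{o(n)}$ possible $g^+$.

If $g(0)<a$, then $g^+(s)\le2a+\eta+Kms$. By (3), (4) and (6),
$$\mathrm{tr}\,M_{g^+}\le K(a+\eta)n+KmN_n,$$
with $K$ independent of $a$. For small enough $a$, (10) gives $Ee^{\Lambda(M_{g^+})/2}\le e^{-2n}$. Thus $P\{\Lambda(M_{g^+})>-2n\}\le e^{-n}$, and a union bound finishes the proof. ∎

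Write each $g\in\mathcal G_m$ with $g(0)\ge a$ as $g=\omega\tilde g$, where $\omega=g(0)/g_0(0)\in[c,K]$. Let $\tilde{\mathcal G}$ be the set of the resulting $\tilde g$. These satisfy $\tilde g(0)=g_0(0)$, $0\le\tilde g\le K$ and $|\tilde g'|\le Km$. Thus $|\tilde g(s)-g_0(s)|\le K\min(1,ms^\alpha)$. By (3), (6) and $m\le n$, there is $c_0>0$ with
$$|\phi_{\tilde g}-1|\le\Phi:=K\min(1,me^{-c_0|\xi|}),\qquad\mathrm{tr}\,T(\Phi)\le KN_n^2.\tag{12}$$

We also have
$$\|M_{\tilde g}^{-1}\|\le Q_n:=(\log n)^K.\tag{13}$$
This is immediate if $\underline w>0$. Otherwise, use $\tilde g(s)\ge c(1-s)^{m-1}\ge c/e$ for $s\le1/m$. Restricting (2) to $t\ge1+\log m$ and shifting $t$ by $\log m$ gives
$$f_{\tilde g}(\xi)\ge cm^{-2}\int_1^\infty(4\pi t)^{-d/2}e^{-|\xi|^2/(4t)-t}dt\ge cm^{-2}W(\xi).$$
The last step holds because the integral is positive, continuous and asymptotic to $f_*$ at infinity. Now (6) gives $M_{\tilde g}\succeq c(m^2N_n)^{-1}I$, and F4 gives (13).

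**Claim 2.** *Uniformly over $g=\omega\tilde g$ as above, $\Lambda(M_g)\le\Lambda(M_{\tilde g})-cn(\omega-1)^2+O_P(1)$.*

*Proof.* Put $M=M_{\tilde g}$ and $A=M-I$, so that $M^{-1}-I=-A+AM^{-1}A$. By (4), (12) and (13),
$$|Z^T(M^{-1}-I)Z|\le KQ_n\,Z^TT(\Phi)Z .$$
The right side does not depend on $\tilde g$, and its mean is at most a power of $\log n$. Hence $\sup_{\tilde g}|Z^TM_{\tilde g}^{-1}Z-n|=O_P(\sqrt n)$. Finally,
$$\Lambda(\omega M)-\Lambda(M)=-\frac n2\Big(\log\omega+\frac1\omega-1\Big)-\frac12\Big(\frac1\omega-1\Big)(Z^TM^{-1}Z-n).$$
This is at most $-cn(\omega-1)^2+|\omega-1|O_P(\sqrt n)$. Completing the square proves the claim. ∎

Put $\mathcal E_n=(\sqrt{\log m}+\log\log n)(\log\log n)^2$.

**Claim 3.** *There is a radial function $0\le\Psi\le K$ with $\mathrm{tr}\,T(\Psi)\le1/Q_n$, and a partition of $\tilde{\mathcal G}$ into at most $e^{K\mathcal E_n}$ cells, such that $|\phi_{g_1}-\phi_{g_2}|\le\Psi$ whenever $g_1,g_2$ share a cell.*

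*Proof.* Let $\delta=(\log n)^{-b}$ for a fixed $b>0$, and let $r_1=2c_0^{-1}\log(m/\delta)$. Set $\Psi=\delta$ on $\delta\le|\xi|\le r_1$ and $\Psi=2\Phi$ elsewhere. We have $\int_{|\xi|<\delta}f_0\le K\delta$, $\int_{|\xi|>r_1}\Phi\le K\delta$ and $r_1=O(\log n)$. So (6) gives $\mathrm{tr}\,T(\Psi)=O(\delta N_n^2)$, which is below $1/Q_n$ if $b$ is large enough. By (12), it remains to achieve accuracy $\delta$ on the radial range $[\delta,r_1]$.

As a function of the radius, $f_{\tilde g}$ extends holomorphically to $|\arg z|<\pi/4$. By (2), $|f_{\tilde g}(z)|\le Kf_*(r')$, where $r'=(\mathrm{Re}\,z^2)^{1/2}$. For $r>0$ put $\ell(r)=\frac14\min(r,\sqrt r)$. On the disc $|z-r|\le\ell(r)$ we have $r/2\le r'\le2r$ and $0\le\mathrm{Re}\,z-r'\le1$. By the orders of magnitude in Section 2, $e^{r'}f_*(r')\asymp e^rf_*(r)$ whenever $r/2\le r'\le2r$. Consequently
$$z\mapsto\frac{e^zf_{\tilde g}(z)}{e^rf_*(r)}$$
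is bounded by $K$ on the disc. At real points of the disc it equals $\phi_{\tilde g}$ times a factor in $[c,K]$ that does not depend on $\tilde g$.

The Taylor coefficients of this function in powers of $(z-r)/\ell(r)$ are real and bounded by $K$. Classify $\tilde g$ by the first $K\log(1/\delta)$ of them, rounded to multiples of $c\delta$. This gives at most $\exp\{K\log^2(1/\delta)\}$ classes. Within each class, the functions $\phi_{\tilde g}$ agree to within $\delta$ on $[r-\ell(r)/2,\,r+\ell(r)/2]$.

The range $[\delta,r_1]$ is covered by $K\{\log(1/\delta)+\sqrt{r_1}\}$ such intervals. The common refinement of their partitions has at most $e^{K\mathcal E_n}$ cells. ∎

**Claim 4.** *Let $\bar g\in\mathcal G_m$ be nonrandom, with $\bar g\ge\min g_0$ and $\Delta(\bar g)^2=O(N_n)$. Then $\Delta(\hat g)^2=O_P\{\mathcal E_n+\Delta(\bar g)^2\}$.*

*Proof.* Choose a member $g_1$ of each cell and put $M^+=T(\phi_{g_1}+\Psi)\preceq KI$. For $\tilde g$ in that cell, $0\preceq M^+-M_{\tilde g}\preceq2T(\Psi)$. Hence $\|M^+-M_{\tilde g}\|_F\le2$ and, by (13),
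$$\log\frac{\det M^+}{\det M_{\tilde g}}\le\mathrm{tr}\{M_{\tilde g}^{-1}(M^+-M_{\tilde g})\}\le2 .$$
By (10), the sum over cells of $\exp\{\frac12\Lambda(M^+)+c\|M^+-I\|_F^2\}$ has mean at most $e^{K\mathcal E_n}$. Markov's inequality and (11) give
$$\sup_{\tilde g\in\tilde{\mathcal G}}\{\Lambda(M_{\tilde g})+c\Delta(\tilde g)^2\}\le O_P(\mathcal E_n).$$
Since $\Delta(\omega\tilde g)\le K\Delta(\tilde g)+\sqrt n\,|\omega-1|$, Claim 2 extends this bound, with a smaller $c$, to all $g\in\mathcal G_m$ with $g(0)\ge a$.

The eigenvalues of $M_{\bar g}$ lie in $[c,K]$, so the mean and variance of $\Lambda(M_{\bar g})$ are $O(\Delta(\bar g)^2)$. Therefore
$$\Lambda(M_{\hat g})\ge\Lambda(M_{\bar g})\ge-O_P\{1+\Delta(\bar g)^2\}.$$
By Claim 1, $\hat g(0)\ge a$ with probability tending to one. Combining the upper and lower bounds on $\Lambda(M_{\hat g})$ proves the claim. ∎

**Claim 5.** *If $d\le3$ and F2 and F3 hold, then $\|C_g-C_0\|_\infty\le KN_n^{-1/2}\{1+\Delta(g)\}$ for all $g\in\mathcal G_m$.*

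*Proof.* Let $B$ be the ball of radius $R_n/3$ about the origin, and put $A=P_n(\phi_g-1)P_n$. For $x,y\in B$, part 2 of Theorem 2.1 gives
$$(C_g-C_0)(|x|)=\langle(\phi_g-1)k_{x+y},k_y\rangle=\langle Ak_{x+y},k_y\rangle+O(1/N_n).$$
Average over $y\in B$. The operator $\int_Bk_y\otimes k_{x+y}\,dy$ has squared Hilbert–Schmidt norm
$$\iint_{B\times B}C_0(|y-y'|)^2\,dy\,dy'\le K|B|,$$
because $C_0(h)\le\overline w/(1+h^2)$ and $d\le3$. By Cauchy–Schwarz, the average of $\langle Ak_{x+y},k_y\rangle$ is at most $K\Delta(g)|B|^{-1/2}$ in modulus. This settles $h\le R_n/3$. For larger $h$, we have $|C_g(h)-C_0(h)|\le\overline w/(1+h^2)\le KN_n^{-1/2}$. ∎

*Proof of part 1.* Let $\bar g$ have weights $g_0((k-1)/(m-1))$. Then $\bar g(s)=E\,g_0(X/(m-1))$, where $X$ is binomial with parameters $m-1$ and $s$. Jensen's inequality gives $|\bar g(s)-g_0(s)|\le K(s/m)^{\alpha/2}$. Thus $\bar g\in\mathcal G_m$ for large $m$. By (3), (4) and (6), $\Delta(\bar g)^2\le Km^{-\alpha}N_n$. Claims 4 and 5 now give the stated rate.

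*Proof of part 2.* The covariance $C_1$ corresponds to $g_1(s)=g_0(s)+4\varepsilon_ns$. By (3), (4) and (6), the Kullback–Leibler divergence between the two laws is at most $K\Delta(g_1)^2\le K\varepsilon_n^2N_n$, uniformly over designs. If the constant in $\varepsilon_n$ is small, Pinsker's inequality bounds their total variation distance by $1/2$.

Since $\|C_1-C_0\|_\infty=2\varepsilon_n$, the events $\{\|\tilde C-C_i\|_\infty<\varepsilon_n\}$ for $i=0,1$ are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$, so one of them is at most $3/4$. ∎

### A.6 Proof of Theorem 3.2

Assumptions F2 and F4 hold. Put $t_1=\sqrt n$ and $t_k=\sqrt{V_n}$ for $k\ge2$. Define $\vartheta_k=t_k(w_k-w_k^0)$ and $G_k=T(\phi_k)/t_k$. Then
$$M_g=I+A,\qquad A=\sum_k\vartheta_kG_k,\qquad\|G_k\|\le KN_n^{-1/2}.$$

Let $\mathbf J_n=(\frac12\mathrm{tr}\,G_kG_l)_{k,l\le m}$. By Theorem 2.2 and polarization, its block with $k,l\ge2$ tends to $\mathbf J$. For $k\ge2$, both $\mathrm{tr}\,T(\phi_k)$ and $\|T(\phi_k)\|_F^2$ are $O(N_n)$, by (3), (4) and (6). Since $w_1^0T(\phi_1)=I-\sum_{k\ge2}w_k^0T(\phi_k)$, it follows that
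$$\mathbf J_n\to\mathbf J_\infty:=\mathrm{diag}\big\{1/(2(w_1^0)^2),\ \mathbf J\big\}.$$

We have $\Delta(g)^2=2\vartheta^T\mathbf J_n\vartheta$. Claim 4 with $\bar g=g_0$ therefore shows that $|\hat\vartheta|\le b_n:=(\log\log n)^2$ with probability tending to one.

On $|\vartheta|\le b_n$ we have $\|A\|\le Kb_nN_n^{-1/2}\to0$, and
$$\Lambda(I+A)=-\frac12\sum_{j\ge1}(-1)^j\Big(Z^TA^jZ-\frac{\mathrm{tr}A^j}j\Big).$$
Since $E|G_kZ|^2=O(1)$, the terms with $j\ge3$ total at most
$$K\|A\|\big(|AZ|^2+\|A\|_F^2\big)=O_P(b_n^3N_n^{-1/2}),$$
uniformly in $\vartheta$. Each variable $Z^TG_kG_lZ-\mathrm{tr}\,G_kG_l$ has mean zero and variance $O(1/N_n)$, which controls the term $j=2$. Hence, uniformly on $|\vartheta|\le b_n$,
$$\Lambda(M_g)=\vartheta^TU_n-\tfrac12\vartheta^T\mathbf J_n\vartheta+o_P(1),\qquad U_{n,k}=\tfrac12(Z^TG_kZ-\mathrm{tr}\,G_k).\tag{14}$$

Every linear combination of the $U_{n,k}$ is a weighted sum of independent centred $\chi_1^2$ variables whose largest weight tends to zero. As $U_n$ has covariance $\mathbf J_n$, Lyapunov's theorem gives $U_n\xrightarrow{d}N(0,\mathbf J_\infty)$. With (14), this is local asymptotic normality.

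The point $\mathbf J_n^{-1}U_n$ is $O_P(1)$, and it is feasible with probability tending to one because $w^0$ is interior. Comparing (14) at this point and at $\hat\vartheta$ gives
$$(\hat\vartheta-\mathbf J_n^{-1}U_n)^T\mathbf J_n(\hat\vartheta-\mathbf J_n^{-1}U_n)=o_P(1).$$
Therefore $\hat\vartheta\xrightarrow{d}N(0,\mathbf J_\infty^{-1})$. ∎
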